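# Pruning the hybrid algorithm for uniformly closed families: an almost sure lower bound on the number of half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid algorithm of Zhang and Jiang (SpringerPlus 5:803, 2016) finds a zero of the sum of two monotone operators which is fixed by a uniformly closed family of quasi-nonexpansive mappings. It stores every half-space that it generates. We study how far this storage can be reduced by randomized rules that discard or aggregate half-spaces. The rules considered evaluate the $n$th mapping once, at step $n$. They keep the distance from the starting point to the iterate nondecreasing and at most the distance to the stored constraint set. For each such rule, in any dimension at least two, we construct a uniformly closed family of continuous quasi-nonexpansive mappings, all with the same unique fixed point, on which almost every run either stores an unbounded number of half-spaces or stays away from that point. Thus no fixed number of half-spaces guarantees a positive probability of convergence, even in the plane. In the other direction, a rule that may consult earlier iterates converges almost surely under the hypotheses of Zhang and Jiang, while the expected number of stored half-spaces is at most $1+\delta$ at every step. For variational inequalities with such fixed point constraints, this gives an exact condition on the number of half-spaces allowed at each step.

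**Keywords:** Hybrid algorithm, Uniformly closed family, Quasi-nonexpansive mapping, Randomized algorithm, Lower bound

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 68W20

## Introduction and preliminaries

The common solution problem considered here is to

$$\text{find}\quad x\in F:=\bigcap_{n=1}^{\infty}F(S_n)\cap(A+B)^{-1}(0), \tag{1}$$

where $A$ and $B$ are monotone operators in a real Hilbert space $H$ and $F(S_n)$ is the fixed point set of a mapping $S_n$. Hybrid algorithms approach $F$ from outside. Each evaluation of the operators yields half-spaces containing $F$, and the starting point is projected onto an intersection of such half-spaces. Keeping more half-spaces allows weaker assumptions on the mappings, but makes each step more expensive. We ask how many must be kept when the choice may be made at random.

Below, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $S:C\to C$ is *quasi-nonexpansive* if $F(S)\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for $x\in C$, $p\in F(S)$. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. The resolvent of a maximal monotone operator $B$ is $J_r=(I+rB)^{-1}$.

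**Definition 1** A family $S_n:C\to C$, $n\geq1$, with a common fixed point is *uniformly closed* if $u_n\to u$ and $\|u_n-S_nu_n\|\to0$ imply $u\in\bigcap_nF(S_n)$.

Given $x_n\in C$, put

$$\begin{cases} z_n=J_{r_n}(x_n-r_nAx_n),\\ y_n=\alpha_nz_n+(1-\alpha_n)S_nz_n,\\ H_n=\{z\in H:\|y_n-z\|\le\|z_n-z\|\le\|x_n-z\|\}.\end{cases} \tag{2}$$

Two classical processes use such cuts. The first is due to Haugazeau (1968) and is also called the CQ method:

$$Q_n=\{z\in H:\langle z-x_n,x_n-x_1\rangle\ge0\},\qquad x_{n+1}=P_{C\cap H_n\cap Q_n}x_1. \tag{3}$$

It carries one half-space from step to step. Its convergence theory requires hypotheses ensuring that all weak cluster points are solutions; see Bauschke and Combettes (2001) and Nakajo and Takahashi (2003). Uniform closedness concerns only whole sequences and does not pass to subfamilies; compare Cegielski et al. (2018, Remark 4.2).

The second process is the shrinking projection method of Takahashi et al. (2008), which keeps all cuts:

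$$x_{n+1}=P_{C\cap H_1\cap\dots\cap H_n}x_1. \tag{4}$$

Zhang and Jiang used it to extend a theorem of Hecai (2013) from one mapping to a uniformly closed family.

**Theorem 2** (Zhang and Jiang 2016, Theorem 6) *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, let $B$ be maximal monotone with domain in $C$, and let $S_n:C\to C$ be a uniformly closed family of quasi-nonexpansive mappings with $F\neq\emptyset$. Suppose that*

$$0<r_n\le2\alpha,\qquad \liminf_n r_n>0,\qquad 0\le\alpha_n<1,\qquad \limsup_n\alpha_n<1.$$

*Then for every $x_1\in C$ the sequence (4) converges strongly to $P_Fx_1$.*

The printed statement interchanges $y_n$ and $z_n$ in the cut and writes the limit as $P_Fx_0$. We have taken the order of the inequalities from its proof.

Between (3) and (4) lie methods that keep some of the half-spaces. Dropping constraints goes back at least to Topkis (1970). Combettes (2000) developed outer approximation methods with aggregated constraints, and Bednarczuk et al. (2018) added a third half-space to Haugazeau's scheme. To treat all ways of dropping and aggregating at once, we use the following definition.

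**Definition 3** A *pruning rule* produces points $x_n\in C$ and finite sets $\mathcal D_n$ of closed half-spaces, starting from $x_1$ and $\mathcal D_1=\emptyset$. Write $D_n$ for the intersection of the members of $\mathcal D_n$, with $D_1=H$, and $k_n$ for their number. At step $n$ the rule computes (2). It then chooses $\mathcal D_{n+1}$ and $x_{n+1}$, as functions of a random seed and of $z_1,y_1,\dots,z_n,y_n$, subject to

$$D_{n+1}\supset C\cap D_n\cap H_n, \tag{5}$$

$$\|x_n-x_1\|\le\|x_{n+1}-x_1\|\le\operatorname{dist}(x_1,C\cap D_{n+1}). \tag{6}$$

We assume that, for Borel mappings $S_n$, the iterates and the coefficients of the stored half-spaces are random variables.

Both (3) and (4) are pruning rules. So is any variant of (3) that also retains recent cuts, a random sample of cuts, or nonnegative combinations of retained cuts. A rule may store a half-space without using it in the projection, and it may base its decisions on the entire history. It may depend on $C$, $A$, $B$, $x_1$ and the parameters, but it sees the family only through (2). Inertial extrapolation and restarts are not covered, since they need not respect (6).

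Our main result, Theorem 7, shows that every pruning rule has a uniformly closed family on which convergence with bounded $k_n$ has probability zero. This happens already in the plane, where each projection is determined by two constraints. The family consists of continuous mappings with the same unique fixed point, so (3) would succeed for any one of them. We do not claim that these mappings can be made nonexpansive. Theorem 8 shows that a bound in mean is nevertheless possible.

Fixing the seed does not reduce Theorem 7 to the deterministic case, because the family must be chosen before the seed. Nor can one family defeat all rules in finite dimensions (Proposition 12). The proof therefore traps different runs at different distances from $x_1$ simultaneously. It then makes all but finitely many traps at each stage temporary, which restores uniform closedness.

Memory lower bounds are known for streaming linear problems (Dagan et al. 2019) and feasibility problems (Yu and Blanchard 2026). They count bits needed for a given accuracy in high dimension, whereas we ask whether convergence takes place at all. Three of our ingredients have earlier sources. Lemma 5 is a form of the familiar device of slowly turning projections; see Kong et al. (2019, Sect. 2.1). The counting argument resembles the pebbling of trees (Paterson and Hewitt 1970). The hidden coin tosses in Theorem 8 are in the spirit of the "fireworks" argument of Rumyantsev and Shen (2014).

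We shall use three lemmas. The first is contained in the proof of Theorem 2.

**Lemma 4** *Under the hypotheses of Theorem 2, let $\{x_n\}$ be any sequence in $C$ and define $H_n$ by (2). Then $F\subset H_n$. If $x_n\to u$ and $\operatorname{dist}(x_n,H_n)\to0$, then $u\in F$.*

*Proof* The mapping $J_{r_n}(I-r_nA)$ is nonexpansive and fixes $F$, and $S_n$ is quasi-nonexpansive. Hence $F\subset H_n$.

Both $\|z_n-x_n\|$ and $\|y_n-x_n\|$ are at most $2\operatorname{dist}(x_n,H_n)$. Under the additional assumptions, therefore, $z_n\to u$ and $\|z_n-S_nz_n\|=\|y_n-z_n\|/(1-\alpha_n)\to0$. Thus $u\in\bigcap_nF(S_n)$. Passing to the limit in $(x_n-z_n)/r_n-Ax_n\in Bz_n$ gives $-Au\in Bu$. □

Fix a two-dimensional subspace $E\subset H$. A *disc* will mean a closed disc of positive radius in $E$ that does not contain $0$. For $w\in E\setminus\{0\}$ let

$$G(w)=\{z\in H:\langle z-w,w\rangle\ge0\}.$$

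Denote its interior by $G^\circ(w)$ and the projection onto it by $\Pi_w$. Every point of $G^\circ(w)$ has norm greater than $\|w\|$. If $\|u\|<\|w\|$ and $d=\Pi_wu-u$, then $d\ne0$ and

$$\langle z-u,d\rangle\ge\|d\|^2\quad(z\in G(w)),\qquad \|w-u\|^2\le2\langle w-u,w\rangle=2\|w\|\|d\|. \tag{7}$$

**Lemma 5** *The relative interior of every disc $R$ contains a nonconvergent sequence $\{c_i\}$ such that*

$$c_{i+1}\in G^\circ(c_i),\qquad \|c_{i+1}-c_i\|\to0,\qquad \|c_i\|\uparrow b<\max_{w\in R}\|w\|.$$

*Proof* Use polar coordinates in which the centre of $R$ has radius $\rho_0$ and angle $0$. Let $c_i$ have radius $\rho_0(1+\eta-\eta/i)$ and angle $\eta\sin(\log i)$. Take $\eta\in(0,1/2)$ so small that the closure of the sequence lies in the relative interior of $R$. Consecutive angles differ by at most $\eta/i$, so

$$\frac{\langle c_{i+1}-c_i,c_i\rangle}{\|c_i\|}\ge\rho_0\left(\frac{\eta}{i(i+1)}-\frac{(1+\eta)\eta^2}{2i^2}\right)>0.$$

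The angles accumulate at both $\eta$ and $-\eta$. The other assertions are immediate. □

**Lemma 6** *Let $V$ be a disc with centre $c$, and let $V'\subset G^\circ(c)$ be a disc. Every sufficiently small disc $R\subset V$ with centre $c$ has the following properties:*

(i) *$V'\subset G^\circ(w)$ for all $w\in R$;*

(ii) *every closed half-space containing $V\cap\bigcap_{w\in R}G(w)$ contains $R$ or contains $V'$.*

*Proof* Property (i) follows from compactness. Suppose that (ii) fails for a sequence of discs shrinking to $c$, and choose an offending half-space for each. Every fixed $z\in V\cap G^\circ(c)$ lies in the $l$th half-space for large $l$. That half-space misses a point $w_l$ of the $l$th disc and a point $v_l\in V'$. Its trace on $E$ is thus a half-plane, whose inner unit normal $f_l$ satisfies

$$\langle z-w_l,f_l\rangle>0,\qquad\langle z-v_l,f_l\rangle>0$$

for large $l$. Along a subsequence, $f_l\to f$ and $v_l\to v\in V'$. Hence $\langle z-c,f\rangle\ge0$ and $\langle z-v,f\rangle\ge0$ for all $z\in V\cap G^\circ(c)$. The first inequality forces $f=c/\|c\|$. Letting $z\to c$ in the second gives $\langle v-c,c\rangle\le0$, contrary to $V'\subset G^\circ(c)$. □

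## Main results

We begin with the lower bound. It holds even if the half-spaces are counted only at a prescribed infinite set of steps.

**Theorem 7** *Let $\dim H\ge2$, $C=H$, $A=B=0$, $\alpha_n\in[0,1)$ and $p\ne x_1$. Fix a pruning rule, an infinite set $\Lambda\subset\mathbb N$, an integer $k\geq1$ and $\varepsilon\in(0,1)$. There is a uniformly closed family of continuous quasi-nonexpansive mappings $S_n:H\to H$, independent of the seed and with $F(S_n)=\{p\}$ for every $n$, such that*

$$K=\sup_{n\in\Lambda}k_n,\qquad L=\sup_{n\geq1}\frac{\|x_n-x_1\|}{\|p-x_1\|}$$

*satisfy*

(a) $\mathbb P(K<\infty\text{ and }L\ge1)=0$;

(b) $\mathbb P(K\le k\text{ and }L\ge\varepsilon)\le\varepsilon$.

*In particular, almost every run with $K<\infty$ has $\inf_n\|x_n-p\|>0$.*

*Proof* After a translation and a dilation, $x_1=0$ and $\|p\|=1$. Choose the plane $E$ to contain $p$. The proof has seven steps.

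*Step 1.* We introduce barriers and state an inductive claim.

Here $z_n=x_n$. With $d_n=S_nx_n-x_n$, the cut is

$$H_n=\{z:2\langle z-x_n,d_n\rangle\ge(1-\alpha_n)\|d_n\|^2\}. \tag{8}$$

By (7), if $S_nx_n=\Pi_wx_n$ and $\|x_n\|<\|w\|$, then $G(w)$ lies in the interior of $H_n$.

For $b\ge0$ let $\tau(b)=\inf\{n:\|x_n\|\ge b\}$, with $\inf\emptyset=\infty$. The pairs $(x_n,\mathcal D_n)$ with $n\le\tau(b)$ depend only on the seed and on the mappings in the open ball of radius $b$. We may therefore construct the mappings from the inside outwards. By (6),

$$a\le\|x_n\|<b\quad\Longleftrightarrow\quad\tau(a)\le n<\tau(b).$$

Let $R$ be a disc and let $0\le a<\min_{w\in R}\|w\|\le b<\max_{w\in R}\|w\|$. A *barrier in $R$ over $[a,b)$* is a sequence of right-continuous step functions $g_n:[a,b)\to R$, each with finitely many steps, such that:

(B1) $\|g_n(\rho)\|>\rho$ for all $n$ and $\rho$;

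(B2) there is no sequence $\rho_n\in[a,b)$ for which $g_n(\rho_n)$ converges and $\|g_n(\rho_n)\|-\rho_n\to0$.

A barrier defines mappings on a shell by

$$S_nu=\Pi_{g_n(\|u\|)}u,\qquad a\le\|u\|<b. \tag{9}$$

We shall prove the following for every integer $j\ge0$.

**Claim $(P_j)$.** *Let $T\in\mathbb N$, $\theta>0$, a disc $R$, a number $0\le a<\min_{w\in R}\|w\|$ and Borel mappings $S_n$ on $\{\|u\|<a\}$ be given. There is a barrier in $R$ over some interval $[a,b)$ such that the following holds outside an event of probability at most $\theta$. If $\tau(b)<\infty$ and $R\subset D_{\tau(a)}$, then $\tau(b)>T$, and for some $n\in\Lambda\cap[\tau(a),\tau(b)]$ at least $j$ members of $\mathcal D_n$ fail to contain $R$.*

In Steps 2–5, $e$ denotes the point of $R$ of largest norm.

*Step 2.* We prove $(P_0)$.

Choose $n^*\in\Lambda$ with $n^*\ge T$ and $\mathbb P(n^*<\tau(a)<\infty)\le\theta$. Let $c$ be the centre of $R$ and $b=\|c\|$. Put $g_n\equiv c$ for $n\le n^*$ and $g_n\equiv e$ for $n>n^*$. This is a barrier.

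Suppose that $R\subset D_{\tau(a)}$ and $\tau(b)\le n^*$. The point $c$ is interior to each $H_n$ with $\tau(a)\le n<\tau(b)$. By (5), $tc\in D_{\tau(b)}$ for some $t\in(0,1)$. Then (6) gives $\|x_{\tau(b)}\|<b$, a contradiction. Thus, outside the chosen event, the hypotheses of the claim imply $\tau(a)\le n^*<\tau(b)$. This proves $(P_0)$.

*Step 3.* Assuming $(P_j)$, we place infinitely many barriers in a row.

Let the data for $(P_{j+1})$ be given, and take $c_i$ and $b$ from Lemma 5. Choose discs $V_i\subset R$ with centres $c_i$ and $V_{i+1}\subset G^\circ(c_i)$. Next choose discs $R_i\subset V_i$ with centres $c_i$ and radii at most $1/i$, for which Lemma 6 holds with $V=V_i$ and $V'=V_{i+1}$. By Lemma 6(i), every point of $R_{i+1}$ has larger norm than every point of $R_i$.

Put $a_0=a$ and $T_0=T$. For $i=1,2,\dots$ in turn, apply $(P_j)$ to $T_{i-1}$, $\theta2^{-i-2}$, $R_i$, $a_{i-1}$ and the mappings already defined. This gives a barrier $(g_n^i)$ in $R_i$ over $[a_{i-1},a_i)$. Write $\tau_i=\tau(a_i)$ and choose $T_i>T_{i-1}$ with

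$$\mathbb P(T_i<\tau_i<\infty)\le\theta2^{-i-2}.$$

Since $a_i\uparrow b$, the mappings are now defined on $\{\|u\|<b\}$. Call the resulting run *provisional*. The times $\tau_i$, including $\tau_0=\tau(a)$, will always refer to this run.

The events $\{\tau_{i-1}<\infty=\tau_i\}$ are pairwise disjoint. Choose $N\ge1$ so that their union over $i>N$ has probability at most $\theta/2$. Let $\mathcal E$ consist of this union, all the events $\{T_i<\tau_i<\infty\}$, and the exceptional events of all the barriers $(g^i_n)$. Then $\mathbb P(\mathcal E)\le\theta$, and outside $\mathcal E$,

$$i>N,\quad\tau_{i-1}<\infty\quad\Longrightarrow\quad\tau_i\le T_i. \tag{10}$$

*Step 4.* We combine these barriers into one.

For $\rho\in[a_{i-1},a_i)$ put

$$g_n(\rho)=\begin{cases}g_n^i(\rho)&\text{if }i\le N,\text{ or if }i>N\text{ and }T_{i-2}<n\le T_i,\\ e&\text{otherwise.}\end{cases} \tag{11}$$

For each $n$ the first case applies to finitely many $i$, so $g_n$ has finitely many steps. Property (B1) holds because $\|e\|>b$.

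Suppose that $\{\rho_n\}$ violates (B2). Since $\|e\|-\rho_n>\|e\|-b>0$, the first case of (11) applies for all large $n$, with some index $i(n)$. The sets $R_1,\dots,R_N$ and $\bigcup_{i>N}R_i$ are at positive distances from one another, and $g_n(\rho_n)\in R_{i(n)}$ converges. Hence either $i(n)$ is eventually a constant at most $N$, or eventually $i(n)>N$.

The first possibility contradicts (B2) for the corresponding barrier. In the second, (11) gives $i(T_m)\in\{m,m+1\}$ for large $m$. Therefore $\|g_{T_m}(\rho_{T_m})-c_m\|\to0$, and $\{c_m\}$ converges. This contradicts Lemma 5. So $(g_n)$ is a barrier in $R$ over $[a,b)$. Call its run *final*.

*Step 5.* We count half-spaces and obtain $(P_{j+1})$.

Fix a seed outside $\mathcal E$ for which the final run has $\tau(b)<\infty$ and $R\subset D_{\tau(a)}$. The two runs agree up to time $\tau_0$. Call $i\ge1$ *good* if the provisional run has $\tau_{i-1}<\infty$ and $V_i\subset D_{\tau_{i-1}}$. The index $1$ is good. We show by induction that, if $1,\dots,i$ are good, then

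$$\text{the two runs agree up to time }\tau_i,\qquad T_{i-1}<\tau_i\le\tau(b). \tag{12}$$

The runs agree up to $\tau_{i-1}$. For $\tau_{i-1}\le n<\tau_i$, the provisional iterate has norm in $[a_{i-1},a_i)$. If $i\le N$, the two sequences of mappings coincide on this shell. If $i>N$, then (12) for $i-1$ and (10) give $T_{i-2}<n\le T_i$, so they again coincide. Thus the runs agree up to $\tau_i$. The final run reaches norm at least $b>a_i$, so $\tau_i\le\tau(b)<\infty$. Finally, $R_i\subset V_i\subset D_{\tau_{i-1}}$, and the conclusion of $(P_j)$ for the $i$th barrier gives $\tau_i>T_{i-1}$. This proves (12).

Taking $i=1$ gives $\tau(b)>T$. Since $T_i\to\infty$, there is an $m$ such that $1,\dots,m$ are good and $m+1$ is not. By (12), this means that

$$V_{m+1}\not\subset D_{\tau_m}. \tag{13}$$

The $m$th barrier provides a time $n\in\Lambda\cap[\tau_{m-1},\tau_m]$ at which $j$ members of $\mathcal D_n$ fail to contain $R_m$. Put $W=\bigcap_{w\in R_m}G(w)$. Every cut made at a time in $[\tau_{m-1},\tau_m)$ contains $W$, so (5) yields

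$$D_n\supset V_m\cap W,\qquad D_{\tau_m}\supset D_n\cap W.$$

By the first inclusion and Lemma 6(ii), each of those $j$ half-spaces contains $V_{m+1}$. By Lemma 6(i), $V_{m+1}\subset W$. The second inclusion and (13) then show that some member of $\mathcal D_n$ does not contain $V_{m+1}$. This member differs from the preceding $j$. None of these $j+1$ half-spaces contains $R$, which proves $(P_{j+1})$.

*Step 6.* We construct the family.

Fix $\varepsilon/2=t_1<t_2<\cdots$ with $t_l\to1$. Choose successively discs $U_l$ with centres $t_lp$ and radii at most $\varepsilon/(4l)$, so small that

$$U_l\subset G^\circ(w)\quad(w\in U_1\cup\dots\cup U_{l-1}),\qquad [t_{l+1}p,p]\subset G^\circ(w)\quad(w\in U_l). \tag{14}$$

The discs $U_l$ are disjoint, lie in the open unit ball in order of increasing norm, and tend to $p$. Let $e_l$ be the point of $U_l$ of largest norm.

Stage $l$ will define the mappings up to a radius $\beta_l<\|e_l\|$. Put $\beta_0=\sigma_1=0$. For $l\ge2$, choose $\sigma_l\in(\beta_{l-1},\|e_{l-1}\|)$ and use (9) with $g_n\equiv e_{l-1}$ on $[\beta_{l-1},\sigma_l)$. For every $l\geq1$, then apply $(P_{k+l})$ with

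$$R=U_l,\qquad a=\sigma_l,\qquad T=1,\qquad\theta=\varepsilon2^{-l-1}.$$

This gives a barrier over an interval $[\sigma_l,\beta_l)$. Put also $g_n(\beta_l)=e_l$, and use (9) at this radius.

Before passing to the next stage, we remove the discontinuities. For each $n$, the function $g_n$ has finitely many jump points $s\in(\beta_{l-1},\beta_l]$. Choose $\gamma\in(0,1/n)$ smaller than the lengths of its steps in $[\beta_{l-1},\beta_l)$, and so small that

$$\mathbb P\Big(n<\tau(\beta_l),\ \|x_n\|\in\bigcup_s(s-\gamma,s)\Big)\le\varepsilon2^{-l-n-1}.$$

This is possible because these events decrease to the empty set as $\gamma\downarrow0$. For $s-\gamma<\|u\|<s$, redefine

$$S_nu=\lambda\,\Pi_{g_n(\|u\|)}u+(1-\lambda)\,\Pi_{g_n(s)}u,\qquad\lambda=\frac{s-\|u\|}{\gamma}.$$

Each $S_n$ is now continuous on $\{\|u\|\le\beta_l\}$. The run up to $\tau(\beta_l)$ has changed with probability at most $\varepsilon2^{-l-1}$.

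The stages together define $S_n$ on the open unit ball. For $\|u\|\ge1$ put $S_nu=\Pi_p(u/\|u\|)$.

*Step 7.* We verify the assertions of the theorem.

For $\|u\|<1$, the displacement $d=S_nu-u$ has the form $\lambda d'+(1-\lambda)d''$ with $\lambda\in[0,1]$. Here $d'=\Pi_{w'}u-u$ and $d''=\Pi_{w''}u-u$, where $w',w''$ are values of $g_n$ at radii in $[\|u\|,\|u\|+1/n]$. By (7),

$$\langle z-u,d\rangle\ge\lambda\|d'\|^2+(1-\lambda)\|d''\|^2\ge\|d\|^2,\qquad z\in G(w')\cap G(w''). \tag{15}$$

By (14) we may take $z=p$. The middle term is positive, so $S_nu\ne u$, and (15) also gives $\|S_nu-p\|\le\|u-p\|$.

For $\|u\|\ge1$, the mapping is the projection onto the closed unit ball followed by the projection onto $G(p)$. Each of them strictly decreases the distance to $p$ unless it fixes its argument, and the two sets meet only at $p$. Hence $S_n$ is quasi-nonexpansive and $F(S_n)=\{p\}$. Since the $U_l$ tend to $p$,

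$$\sup_n\big\|S_nv-\Pi_p(u/\|u\|)\big\|\to0\quad\text{as }v\to u,\qquad\|u\|\ge1. \tag{16}$$

In particular, every $S_n$ is continuous on $H$.

To prove uniform closedness, let $u_n\to u$ and $S_nu_n-u_n\to0$. If $\|u\|\ge1$, then (16) gives $u=p$. Suppose that $\|u\|<1$. By (15) with $z=p$, for large $n$ there are radii $\rho_n\in[\|u_n\|,\|u_n\|+1/n]$ such that $w_n=g_n(\rho_n)$ satisfies $\Pi_{w_n}u_n-u_n\to0$. By (7), $w_n\to u$, and so $\|w_n\|-\rho_n\to0$.

As $u\ne p$, the points $w_n$ eventually lie in a single disc $U_l$. Thus $\rho_n\in[\sigma_l,\sigma_{l+1})$ for large $n$. On $[\beta_l,\sigma_{l+1})$ we have $\|g_n(\rho)\|-\rho\ge\|e_l\|-\sigma_{l+1}>0$. Consequently $\rho_n\in[\sigma_l,\beta_l)$ for large $n$, contrary to (B2). The family is therefore uniformly closed.

By (8), (14) and (15), every cut made before time $\tau(\sigma_l)$ contains $U_l$. So $U_l\subset D_{\tau(\sigma_l)}$ whenever that time is finite. Claim $(P_{k+l})$ and the estimate for the modification in Step 6 give

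$$\mathbb P\big(\tau(\beta_l)<\infty,\ K<k+l\big)\le\varepsilon2^{-l}. \tag{17}$$

Here we use that later stages do not change the run up to $\tau(\beta_l)$. Since $\beta_1<\varepsilon$, the case $l=1$ proves (b). If $L\ge1$, then all $\tau(\beta_l)$ are finite. Letting $l\to\infty$ in (17) shows that $\mathbb P(K\le m,\ L\ge1)=0$ for every $m$, which proves (a). Finally, $\|x_n-p\|\ge1-L$ for all $n$. □

For a deterministic rule, Theorem 7 also excludes a bound on the expectations of $k_n$. For randomized rules it does not.

**Theorem 8** *Let $\delta>0$, and let $\{m_n\}$ be positive integers tending to infinity. There is a pruning rule such that, for all data satisfying the hypotheses of Theorem 2, $\{x_n\}$ converges strongly to $P_Fx_1$ almost surely, and*

$$k_n\le m_n,\qquad\mathbb E\,k_n\le1+\delta\qquad\text{for all }n.$$

*If the bound on $\mathbb E\,k_n$ is omitted, the rule can be taken deterministic.*

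*Proof* We may assume that $\delta\le1$ and, replacing $m_n$ by $\min_{i\ge n}m_i$, that $\{m_n\}$ is nondecreasing.

*Step 1.* We define the rule.

Take independent bits $\xi_{j,i}$, $j,i\geq1$, with $\mathbb P(\xi_{j,i}=1)=\delta2^{-j}$. *Level $j$* is opened at the first step $n$ with $m_n>j$. It then receives the marker $t_j=n$ and the bit $\xi_{j,1}$.

With $Q_n$ as in (3), let $\mathcal D_n$ consist of $Q_n$ and of the sets $Q_{t_j}$ for the open levels whose current bit is $1$. Sets equal to $H$ are omitted. Thus $k_n\le m_n$.

An open level $j$ is *due* at step $n$ if $\|x_n-x_{t_j}\|\ge1/j$. Put

$$M_n=C\cap H_n\cap Q_n\cap\bigcap_{j\text{ due with bit }1}Q_{t_j},\qquad x_{n+1}=P_{M_n}x_1. \tag{18}$$

Every due level then receives the marker $n+1$ and its next bit.

We have $Q_{n+1}\supset M_n\supset C\cap D_n\cap H_n$, which gives (5). Condition (6) follows from $x_{n+1}\in Q_n$ and $D_{n+1}\subset Q_{n+1}$. By Lemma 4 and induction, $F\subset M_n$. Hence $\ell_n=\|x_n-x_1\|^2$ increases to a limit $\ell\le\operatorname{dist}(x_1,F)^2$.

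*Step 2.* We prove convergence.

For $z\in Q_t$ we have $\|z-x_t\|^2\le\|z-x_1\|^2-\ell_t$. If level $j$ is due at step $n$ with bit $1$, then $x_{n+1}\in Q_n\cap Q_{t_j}$, and so

$$\frac1j\le\|x_n-x_{n+1}\|+\|x_{n+1}-x_{t_j}\|\le2\sqrt{\ell-\ell_{t_j}}. \tag{19}$$

This is impossible for large $t_j$. Each level is therefore due with bit $1$ only finitely often.

Almost surely, each sequence $(\xi_{j,i})_i$ contains infinitely many ones. On this event every level is due only finitely often. For each $j$ the iterates then eventually remain in a ball of radius $1/j$, so they converge to a point $u$. Since $x_{n+1}\in H_n$, Lemma 4 gives $u\in F$. As $\|u-x_1\|\le\operatorname{dist}(x_1,F)$, we have $u=P_Fx_1$. The same proof applies to the deterministic rule in which all bits equal $1$.

*Step 3.* We estimate the expectation.

Let $\nu$ be the index of the bit held by an open level $j$ at the start of step $n$. The bit $\xi_{j,i}$ has no effect on the iterates before the step at which it is replaced, and it does not affect when that step occurs. Hence the event $\{\nu=i\}$ is independent of $\xi_{j,i}$. It follows that $\mathbb P(\xi_{j,\nu}=1)=\delta2^{-j}$. Summing over $j$ gives $\mathbb E\,k_n\le1+\delta$. □

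The rule (18) remembers the points $x_{t_j}$ in order to decide which levels are due. Theorem 8 thus bounds the expected number of stored constraints, and makes no such claim about total computer storage. It also shows that the supremum defining $K$ in Theorem 7 cannot be replaced by a lower limit: by Fatou's lemma, this rule has $\liminf_nk_n<\infty$ almost surely.

## Application

We now specialize to variational inequalities. Let

$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$

If $B$ is the normal cone operator of $C$, then $J_r=P_C$, and (1) becomes

$$\text{find}\quad x\in F=\bigcap_{n=1}^\infty F(S_n)\cap VI(C,A). \tag{20}$$

Zhang and Jiang (2016, Theorem 7) solve (20) with up to $2(n-1)$ stored half-spaces at step $n$. The next result identifies every bound that can replace this one.

**Theorem 9** *Let $\dim H\ge2$ and let $\{m_n\}$ be positive integers. Consider the instances of (20) that satisfy the hypotheses of Theorem 2.*

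(i) *If $m_n\to\infty$, some deterministic pruning rule with $k_n\le m_n$ converges strongly to $P_Fx_1$ on every instance.*

(ii) *Otherwise, for every pruning rule with $k_n\le m_n$, there is an instance on which $\inf_n\operatorname{dist}(x_n,F)>0$ almost surely.*

*Proof* Part (i) follows from Theorem 8. In case (ii), $\{m_n\}$ is bounded on an infinite set $\Lambda$. Take $C=H$ and $A=0$, so that $B=0$, and apply Theorem 7 with this $\Lambda$. □

## Examples

The first example shows explicitly what goes wrong when only $Q_n$ is kept.

**Example 10** Let $C=H=\mathbb R^2$, $A=B=0$, $\alpha_n=0$, $x_1=c_0=0$ and $p=(3,0)$. For $n\ge1$ take $c_n$ from the proof of Lemma 5, with $\rho_0=1$ and $\eta=0.1$. Let $v_n$ be the reflection of $c_{n-1}$ in the boundary of $G(c_n)$, and let $S_n$ be the projection onto the segment $[v_n,p]$.

The vector $v_n-c_{n-1}$ is a positive multiple of $c_n$, and

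$$\langle v_n,c_n\rangle\le2.2\|c_n\|<\langle p,c_n\rangle.$$

Hence $S_nc_{n-1}=v_n$. By induction, (3) gives $H_n=G(c_n)$ and $x_{n+1}=c_n$, so the iterates do not converge.

The family is nevertheless uniformly closed. We have $v_n-c_n\to0$, so both points $v^\pm=1.1(\cos0.1,\pm\sin0.1)$ are cluster points of $\{v_n\}$. If $u_n\to u$ and $u_n-S_nu_n\to0$, then $u\in[v^+,p]\cap[v^-,p]=\{p\}$.

**Example 11** The dimension in Theorem 7 cannot be lowered. Let $H=\mathbb R$ and assume the hypotheses of Theorem 2. In (3) we have $P_Fx_1\in Q_n$, so $x_n$ lies between $x_1$ and $P_Fx_1$. Its distance from $x_1$ is nondecreasing. Hence $\{x_n\}$ converges, and Lemma 4 identifies the limit as $P_Fx_1$.

Finally, in finite dimensions the family in Theorem 7 must depend on the rule.

**Proposition 12** *Let $\dim H<\infty$, and fix data satisfying the hypotheses of Theorem 2. Some deterministic pruning rule with $k_n\le2$ converges to $q=P_Fx_1$ for these data.*

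*Proof* We may assume that $q\ne x_1$. For $\eta>0$, an *$\eta$-phase* is the recursion (18) with a single level, whose bit is always $1$ and whose threshold is $\eta$ in place of $1/j$. It may start at any step $n$, with marker $n$, from any $x_n\in C$ satisfying $F\subset Q_n$. As in (19), the level is due only finitely often. An infinite $\eta$-phase therefore eventually stays within $\eta$ of one of its iterates.

We claim that for each $h\in(0,\|q-x_1\|)$ there is an $\eta$ such that every $\eta$-phase reaches $\|x_n-x_1\|>h$. Otherwise, there are $\eta_l$-phases $\{x_n^l\}$ with $\eta_l\to0$ that remain within distance $h$ of $x_1$. Choose iterates $u_l$ of these phases and strictly increasing integers $n_l$ with $\|x_n^l-u_l\|<\eta_l$ for $n\ge n_l$. By compactness we may assume that $u_l\to u$.

Form the sequence whose $n$th term is $x_n^l$ for $n_l\le n<n_{l+1}$. It converges to $u$. Its $n$th term is within $2\eta_l$ of the associated cut, because that cut contains $x_{n+1}^l$. Lemma 4 gives $u\in F$, although $\|u-x_1\|\le h$. This contradiction proves the claim.

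Now take $h_l\uparrow\|q-x_1\|$ with $0<h_l<\|q-x_1\|$. Run the corresponding phases in succession, each for at least one step and until $\|x_n-x_1\|>h_l$. Since $q\in Q_n$,

$$\|x_n-q\|^2\le\|q-x_1\|^2-\|x_n-x_1\|^2\to0.\qquad\square$$

## References

Bauschke HH, Combettes PL (2001) A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math Oper Res 26:248–264

Bednarczuk EM, Jezierska A, Rutkowski KE (2018) Proximal primal–dual best approximation algorithm with memory. Comput Optim Appl 71:767–794

Cegielski A, Reich S, Zalas R (2018) Regular sequences of quasi-nonexpansive operators and their applications. SIAM J Optim 28:1508–1532

Combettes PL (2000) Strong convergence of block-iterative outer approximation methods for convex optimization. SIAM J Control Optim 38:538–565

Dagan Y, Kur G, Shamir O (2019) Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498

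Haugazeau Y (1968) Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris

Hecai Y (2013) On solutions of inclusion problems and fixed point problems. Fixed Point Theory Appl 2013:11

Kong TY, Pajoohesh H, Herman GT (2019) String-averaging algorithms for convex feasibility with infinitely many sets. Inverse Probl 35. arXiv:1807.00234

Nakajo K, Takahashi W (2003) Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J Math Anal Appl 279:372–379

Paterson MS, Hewitt CE (1970) Comparative schematology. In: Record of the Project MAC Conference on Concurrent Systems and Parallel Computation. ACM, pp 119–127

Rumyantsev A, Shen A (2014) Probabilistic constructions of computable objects and a computable version of Lovász local lemma. Fundam Inform 132:1–14

Takahashi W, Takeuchi Y, Kubota R (2008) Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J Math Anal Appl 341:276–286

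Topkis DM (1970) Cutting-plane methods without nested constraint sets. Oper Res 18:404–413

Yu J, Blanchard M (2026) Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320

Zhang J, Jiang N (2016) Hybrid algorithm for common solution of monotone inclusion problem and fixed point problem and applications to variational inequalities. SpringerPlus 5:803
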